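# Worst-Case Stability of Multi-Period Electricity Markets on Lossless DC Networks: A Radial–Meshed Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batteries and flexible loads that bid repeatedly into an electricity market form a feedback loop with the clearing prices. This paper asks whether rules on individual bids can make such a market forget its initial state when loads and supply costs vary in time. We consider assets with scalar linear dynamics and with energy and power limits, cleared one period at a time on a lossless DC network. We show that bids can guarantee this property, for all strictly dissipative populations and all feasible scenarios, exactly when the network is radial. On a radial network, a local slope condition makes the exact clearing map an $\ell_1$ contraction, at a rate independent of the population size, the line limits and the convex costs. The slope threshold is sharp for quadratic utilities. On every network with a cycle, whatever its reactances and finite line limits, a suitable periodic scenario makes two suitably placed batteries chaotic. The batteries must be nearly lossless and take more than two periods to fill. Their dynamics are then the same for all bids in a prescribed price range, and can approximate any continuous interval map. An exactly solvable three-bus example is given.

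## I. Introduction

Storage devices and thermal loads supply a growing share of the flexibility in power systems, and markets are a natural way to coordinate them. Each distributed energy resource (DER) submits a bid that reflects its energy state, a coordinator clears the bids, and the allocation determines the next state. Auctions of this type have been tested in the field [2] and studied as a mechanism design problem [3].

This feedback can misbehave. Price volatility under real-time pricing was analyzed in [4]. The studies [5], [6] showed that changing prices and feeder limits can synchronize loads and cause large oscillations. Energy-based stability results for continuous-time market dynamics coupled to the grid appear in [7], [8].

The closest work is that of Zhao and Zhang [1], whose DER model we use. They considered a single bus with constant data, dissipation factors $a_i$, and bids that are saturations of $(r_ix_i+c_i-\lambda)/q_i$. They derived contraction conditions and concluded that sufficiently shallow bids stabilize the market. For several DERs, their proof treats a decoupled approximation of the clearing map. Sharper conditions and feeder limits were left open.

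An operating market, however, never has constant data. What matters is whether the allocation is eventually determined by the loads and costs, or keeps depending on small errors in the initial state. Convergence under every constant input does not answer this question [9].

In this paper, we determine when bid design can provide such a guarantee on a lossless DC network.

- **Radial networks.** If $a_i<1$ and $|a_i+2r_i/q_i|<1$ for every DER, the market is a contraction under arbitrary line limits, loads and convex costs, as long as clearing is feasible. The result extends to nonlinear bids (Theorem 1). Every DER with $|a_i+2r_i/q_i|>1$ destabilizes some otherwise compliant single-bus market under a periodic base price (Theorem 2).
- **Meshed networks.** On any network with a cycle, take two suitably placed, nearly lossless batteries that need more than two periods to fill. There is a periodic scenario under which their dynamics are chaotic and identical for all bids in a given price range (Theorem 3). Instability persists if the batteries continuously taper their offers (Proposition 1).

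The negative results use specially constructed scenarios. In the meshed case, the base price swings beyond the range of the DERs' valuations.

Several earlier ideas enter the proofs. Conservation and monotonicity are a classical source of $\ell_1$ nonexpansiveness [10], and our radial estimate is related to the ripple bounds for network flows in [11]. A particular dispatch policy for storage fleets was shown to be monotone and nonexpansive in [12]. The passage from contraction to entrainment is standard [13]. The unusual nodal prices caused by loop flows are well known [14]. An energy limit acts as an oblique reflection, as in the Skorokhod problem [15], and storage fleets are described in this way in [16]. Chaos in switched buffer systems was found in [17]. To our knowledge, the sharp threshold, the bid-independent chaos and the resulting dichotomy are new.

Section II sets up the model, Section III proves the results, Section IV gives examples, and Section V concludes.

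**Notation:** We write $z_+=\max(z,0)$. The vector of all ones is $\mathbf 1$, and $\mathbf 1_n$ is the $n$th unit vector. Piecewise affine functions are continuous and have finitely many pieces.

## II. Problem Formulation

We first place the market of [1] on a network, and then define stability for time-varying data.

### A. Market Structure

DER $i$ is located at bus $n(i)$ and obeys
$$x_i^+=a_ix_i+d_i,\qquad x_i,x_i^+\in\mathcal X_i=[\underline x_i,\bar x_i],\qquad d_i\in\mathcal D_i=[\underline d_i,\bar d_i].$$
Here $a_i\in(0,1]$, and both intervals have positive length. As in [1], we assume
$$(1-a_i)\underline x_i<\bar d_i,\qquad (1-a_i)\bar x_i>\underline d_i.\tag{1}$$
The feasible interval $\Omega_i(x_i)=(\mathcal X_i-a_ix_i)\cap\mathcal D_i$ is then nonempty. Let $\mathcal X=\prod_i\mathcal X_i$.

The utility $v_i(d,x_i)$ is differentiable and strictly concave in $d\in\mathbb R$, and may change between periods. The bidding function is
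$$B_i(x_i,\lambda)=\arg\max_{d\in\Omega_i(x_i)}\ v_i(d,x_i)-\lambda d .$$
A utility is *$L$-bounded* if $|\partial v_i/\partial d|\le L$ at all feasible points and all times. The quadratic utilities of [1],
$$v_i(d,x_i)=-\tfrac12q_id^2+(r_ix_i+c_i)d,\qquad q_i>0,\tag{2}$$
are $L$-bounded for some $L$.

The network is a connected simple graph. It is *radial* if it is a tree, possibly a single bus, and *meshed* otherwise. A line $e=(n,n')$ has reactance $\chi_e>0$ and limit $\bar f_e\in(0,\infty)$. It carries the flow $f_e=(\theta_n-\theta_{n'})/\chi_e$. The net injections are $\pi=Y\theta$, where $Y$ is the Laplacian with weights $1/\chi_e$. Let $\mathcal P$ be the polytope of injections for which $|f_e|\le\bar f_e$ on all lines.

Bus $n$ has an inelastic net load $w_n\in\mathbb R$. It also has a supplier with convex cost $C_n:\mathbb R\to\mathbb R$, whose output lies in a closed interval $\mathcal S_n$, possibly $\{0\}$. In each period the coordinator solves
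$$\begin{aligned}\max_{d,s,\pi}\quad&\sum_iv_i(d_i,x_i)-\sum_nC_n(s_n)\\ \text{s.t.}\quad&d_i\in\Omega_i(x_i),\quad s_n\in\mathcal S_n,\quad \pi\in\mathcal P,\\ &s_n-w_n-\sum_{i:\,n(i)=n}d_i=\pi_n\quad\text{for all }n.\end{aligned}\tag{3}$$
By a *quadratic supplier* we mean one with unrestricted output and cost $\frac12\beta_1s^2+\beta_2s$, where $\beta_1\ge0$. The number $\beta_2\in\mathbb R$ is the *base price*.

### B. Market Stability

A *scenario* specifies the loads, costs and supply ranges in every period. We consider only scenarios in which (3) is feasible for all $x\in\mathcal X$. Strict concavity makes the optimal $d$ unique, so the scenario defines maps $\Phi_t:x(0)\mapsto x(t)$.

The market is *stable* in a scenario if
$$\operatorname{diam}\Phi_t(\mathcal X)\to0\qquad\text{as }t\to\infty,$$
and *unstable* otherwise. Exponential convergence to an equilibrium under constant data, the property studied in [1], is a special case of stability.

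## III. Stability Analysis

We recall the price characterization of (3), and then treat radial and meshed networks in turn.

### A. Competitive Equilibrium

**Lemma 1.** *A feasible point of (3) is optimal if and only if there are nodal prices $\lambda$ such that:*

1. *$d_i=B_i(x_i,\lambda_{n(i)})$ for every $i$;*
2. *$s_n$ maximizes $\lambda_ns-C_n(s)$ over $\mathcal S_n$ for every $n$;*
3. *$\pi$ maximizes $-\lambda^T\pi=\sum_{e=(n,n')}f_e(\lambda_{n'}-\lambda_n)$ over $\mathcal P$.*

*Proof.* This is Lagrange duality for the balance equations. Multipliers exist because the objective is finite and concave and the constraints are polyhedral [18, Section 28]. ∎

### B. Radial Networks

The following condition concerns one DER at a fixed price. For all $x,x'\in\mathcal X_i$ and all $\lambda\in\mathbb R$, we require
$$|a_i(x-x')+u|+|u|\le\gamma|x-x'|,\qquad\text{where } u=B_i(x,\lambda)-B_i(x',\lambda).\tag{4}$$
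The first term is the discrepancy that the DER keeps. The second is the discrepancy that it passes to the rest of the market.

**Theorem 1.** *Let the network be radial, and let every DER satisfy (4) in every period. Consider two trajectories with the same utilities and suppliers, but possibly different loads, and denote their differences by $\Delta$. Then*
$$\|\Delta x(t+1)\|_1\le\gamma\|\Delta x(t)\|_1+\|\Delta w(t)\|_1.\tag{5}$$
*At a bus with a quadratic supplier, $|\Delta\lambda_n(t)|$ is at most $\beta_1$ times the right side of (5). For the utilities (2), condition (4) holds with*
$$\gamma=\max_i\max\{a_i,\ |a_i+2r_i/q_i|\}.\tag{6}$$

*Proof.* Fix a period, with states $x,x'$ and prices $\lambda,\lambda'$. Split $\Delta d_i=u_i+z_i$, where
$$u_i=B_i(x_i,\lambda_{n(i)})-B_i(x_i',\lambda_{n(i)}),\qquad z_i=B_i(x_i',\lambda_{n(i)})-B_i(x_i',\lambda'_{n(i)}).$$
Let $\mathcal N_+=\{n:\Delta\lambda_n>0\}$. Demand is nonincreasing in the price and supply is nondecreasing. Hence $z_i\le0$ and $\Delta s_n\ge0$ at the buses in $\mathcal N_+$.

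On a tree, every flow vector is generated by some angles. The maximization in Lemma 1(3) therefore separates over the lines, which gives
$$\Delta f_e\,(\Delta\lambda_{n'}-\Delta\lambda_n)\ge0\qquad\text{for }e=(n,n').$$
Thus the change in the flow into $\mathcal N_+$ is nonnegative on each boundary line, and $\sum_{n\in\mathcal N_+}\Delta\pi_n\le0$. Summing the balance equations over $\mathcal N_+$ yields
$$\sum_{n\in\mathcal N_+}|\Delta s_n|+\sum_{n(i)\in\mathcal N_+}|z_i|\le\sum_{n(i)\in\mathcal N_+}|u_i|+\sum_{n\in\mathcal N_+}|\Delta w_n|.$$
By symmetry, the same inequality holds on $\{n:\Delta\lambda_n<0\}$. At the remaining buses $z_i=0$. Therefore
$$\sum_{n:\,\Delta\lambda_n\ne0}|\Delta s_n|+\|z\|_1\le\|u\|_1+\|\Delta w\|_1.\tag{7}$$
Since $\Delta x_i^+=a_i\Delta x_i+u_i+z_i$, we obtain
$$\|\Delta x^+\|_1\le\sum_i\big(|a_i\Delta x_i+u_i|+|u_i|\big)+\|\Delta w\|_1,$$
and (4) gives (5). The price bound follows from (7), from $\|u\|_1\le\gamma\|\Delta x\|_1$, and from $\Delta\lambda_n=\beta_1\Delta s_n$.

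For (2), the bid is the projection of $(r_ix+c_i-\lambda)/q_i$ onto $\Omega_i(x)$. It is piecewise affine in $x$, with slopes in $\{0,-a_i,r_i/q_i\}$. Every difference quotient $\kappa$ lies in the convex hull of these slopes. The function
$$|a_i+\kappa|+|\kappa|=\max\{a_i,|a_i+2\kappa|\}$$
is convex in $\kappa$, and evaluating it at the three slopes gives (6). ∎

**Remark 1.** If $\gamma<1$, the market is stable in every scenario. If the data are also $T$-periodic, then $\Phi_T$ is a contraction, so all trajectories converge exponentially to one $T$-periodic trajectory. Radiality was used only to vary the line flows independently. Theorem 1 therefore also holds on any graph whose flows are freely controllable within their limits.

The factor 2 in (6) cannot be improved for any DER, even without a network.

**Theorem 2.** *Let DER 0 have a utility (2) with $|a+2r/q|>1$. There is an unstable single-bus market consisting of DER 0, a quadratic supplier, and at most two further DERs. These have utilities (2), $a_i<1$ and $r_i=0$. Only the base price varies in time, and it is periodic.*

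*Proof.* It suffices to find an interior fixed point of the period map near which the map is affine and has a real eigenvalue of modulus at least one. A short segment along the eigenvector, centered at that point, is then contained in its own image. This excludes stability.

Put $\kappa=r/q$ and $b=a+\kappa$, so that $|b|+|\kappa|>1$. By (1), there is an interior state $x^*$ for which $d^*=(1-a)x^*$ is an interior power. Let $\lambda^*=rx^*+c-qd^*$. Near this point,
$$x_0^+-x^*=b(x_0-x^*)-(\lambda-\lambda^*)/q .$$
If $|b|\ge1$, take DER 0 alone, with $\beta_1=0$ and $\beta_2=\lambda^*$.

Now suppose $|b|<1$, and set $G=|\kappa|/(1-|b|)>1$. The numbers $b$ and $\kappa$ are both positive or both negative, since otherwise $|b|+|\kappa|=a\le1$. Choose $\rho>0$ so small that every periodic price sequence within $2\rho$ of $\lambda^*$ gives DER 0 a periodic response strictly inside its limits.

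*Step 1: a periodic trajectory.* Label the periods of one cycle by the word
$$\mathsf S_1\mathsf A_1^n\quad\text{if }b>0,\qquad\qquad \mathsf S_1(\mathsf A_1\mathsf A_2)^n\,\mathsf S_2(\mathsf A_2\mathsf A_1)^n\quad\text{if }b<0,$$
and let $T$ be its length. DER $i$ will reach an energy limit in period $\mathsf S_i$, and will be unsaturated in the periods $\mathsf A_i$.

For $i=1,2$, take $a_i=1-\epsilon$, $q_i=\epsilon$ and $r_i=0$. Let
$$c_1=\lambda^*-\rho,\qquad \mathcal X_1=[0,2T],\qquad \mathcal D_1=[-1,2T].$$
DER 2 is the mirror image, with $c_2=\lambda^*+\rho$, $\mathcal X_2=-\mathcal X_1$ and $\mathcal D_2=-\mathcal D_1$. It is omitted if $b>0$.

Prescribe the following powers for DER 1. In period $\mathsf S_1$ it consumes $-1/2$ and ends at state 0. In the next period it consumes an amount $D$. It consumes 0 in the other periods $\mathsf A_1$, and $-1$ in all remaining periods. Running the dynamics backward from $\mathsf S_1$ determines the value of $D$ that closes the cycle. For small $\epsilon$, this value and all states other than the one following $\mathsf S_1$ lie in $[1/2,2T)$. Prescribe the mirror-image behavior for DER 2.

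Let the price be $\lambda^*$ in the periods $\mathsf S_i$, and $c_i-\epsilon d_i$ in the periods $\mathsf A_i$. For small $\epsilon$, these prices are within $2\rho$ of $\lambda^*$, and the prescribed powers equal the bids. Indeed, outside the periods $\mathsf A_i$, the unconstrained demand of DER $i$ has the prescribed sign and modulus at least $\rho/\epsilon$. Setting
$$\beta_1=1/\epsilon,\qquad\beta_2(t)=\lambda(t)-\beta_1\sum_id_i(t),\qquad w=0$$
makes this a periodic market trajectory. Its initial state is interior. Every limit is either slack or binds with a nonzero multiplier, so the period map is affine nearby.

*Step 2: linearization.* Let $e_i$ and $p$ be the deviations of the states and of the price. In period $\mathsf S_i$, market clearing gives
$$\epsilon p=\kappa e_0-p/q-(1-\epsilon)e_i .$$
In period $\mathsf A_i$, it gives $\epsilon p=\kappa e_0-p/q-p/\epsilon$. As $\epsilon\to0$, the one-period matrices therefore tend to
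$$\mathsf S_i:(e_0,e_i)\mapsto(ae_0+e_i,\ 0),\qquad \mathsf A_i:(e_0,e_i)\mapsto(be_0,\ e_i-\kappa e_0),$$
with the remaining coordinate unchanged.

Next let $n\to\infty$. If $b>0$, the product tends to $(e_0,e_1)\mapsto(0,-G(ae_0+e_1))$. This map has the simple eigenvalue $-G<-1$.

If $b<0$, put $\omega=|\kappa|/(1-b^2)$. The $e_0$ row of the limiting product is zero, and its block on $(e_1,-e_2)$ is
$$\begin{pmatrix}1&\omega|b|\\0&\omega\end{pmatrix}\begin{pmatrix}\omega&0\\\omega|b|&1\end{pmatrix}.$$
The characteristic polynomial of this block is $(z-\omega)^2-\omega^2b^2z$. It is negative at $z=\max(1,\omega)$, because $\omega(1+|b|)=G>1$. Hence there is a simple real eigenvalue greater than one.

In both cases the eigenvalue persists if we fix $n$ large and then take $\epsilon$ small. ∎

### C. Meshed Networks

On a tree, energy that one DER cannot accept is redistributed without amplification, as (7) shows. In a loop, a congested line sets an exchange rate between two buses, and different lines set different rates.

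Given a reference bus 0, the flow on a line can be written as $h^T\pi$ with $h_0=0$. The entries of $h$ are the *shift factors* of that line.

**Lemma 2.** *Every meshed network has distinct buses $0,1,2$ and lines $e_+,e_-$ with the following properties.*

1. *For each of these lines and each direction, some $\pi\in\mathcal P$ puts that line at its limit in that direction and leaves all other lines strictly within their limits.*
2. *Their shift factors $h^\pm$ are nonzero at buses 1 and 2. The ratios $g_\pm=h_1^\pm/h_2^\pm$ satisfy $g_+>1$ and $-g_+<g_-<0$.*

*Proof.* Give line $e$ the length $\ell_e=\chi_e\bar f_e$. Take a maximal 2-connected subgraph with at least three buses, and a minimum spanning tree of it. Choose two adjacent lines of this tree, and call them $\{0,1\}$ and $\{1,2\}$.

Let $e$ be either line. Any other simple path between its endpoints lies in the subgraph and has at least two lines. By the cut property of minimum spanning trees, one of these has length at least $\ell_e$. Thus $e$ is the unique shortest path between its endpoints.

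Shorten all other lines slightly, keeping this property, and let $\theta_n$ be the resulting distance from bus 1 to bus $n$. The angle difference has modulus $\ell_e$ across $e$, and modulus less than $\ell_{e'}$ across every other line $e'$. The angles $\pm\theta$ prove the first assertion.

Up to a nonzero factor and an additive constant, the shift factors of $\{1,2\}$ solve $Y\phi=\mathbf 1_2-\mathbf 1_1$. This function is harmonic away from buses 1 and 2, with its minimum at 1 and its maximum at 2. By 2-connectivity, bus 0 is joined to each of these buses by a path that avoids the other. If $\phi_0$ were extremal, that value would propagate along one of these paths, which is impossible. We may therefore normalize
$$(\phi_1,\phi_0,\phi_2)=(0,\alpha,1),\qquad0<\alpha<1 .$$
For the line $\{0,1\}$, we similarly obtain $(\phi'_1,\phi'_2,\phi'_0)=(0,\alpha',1)$ with $0<\alpha'<1$.

After exchanging the labels 0 and 2 if necessary, we have $\alpha\le\alpha'$. Take $e_-=\{1,2\}$ and $e_+=\{0,1\}$. Then
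$$g_-=-\frac{\alpha}{1-\alpha},\qquad g_+=\frac1{1-\alpha'},$$
and the second assertion follows. ∎

Define
$$K=g_+/|g_-|>1,\qquad\mathcal G_1=\{g_+,g_-\},\qquad\mathcal G_2=\{1/g_+,1/g_-\}.$$

For the rest of this subsection, there is a quadratic supplier at bus 0 with any fixed $\beta_1$. For $i=1,2$, there is a battery at bus $i$ with
$$\mathcal X_i=[-E_i,E_i],\qquad\mathcal D_i=[-P_i,P_i],\qquad R_i:=E_i-P_i>0 .$$
At every bus other than 0, emergency supply or curtailment is available at cost $V|s|$. This keeps (3) feasible at all states. It is never used on the trajectories constructed below.

The next lemma produces a dispatch that does not depend on the bids.

**Lemma 3.** *There is $\delta>0$, depending only on the network, with the following property. Choose $\{j,k\}=\{1,2\}$, a direction $\sigma=\pm1$, a gain $g\in\mathcal G_j$, and nominal powers $\xi_1,\xi_2$. Then there is a load vector such that, with $\beta_2=\sigma\operatorname{sgn}(g-1)M$, the dispatch is*
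$$d_j=\begin{cases}\max\Omega_j,&\sigma=1,\\ \min\Omega_j,&\sigma=-1,\end{cases}\qquad d_k=\xi_k+g(\xi_j-d_j),\tag{8}$$
*whenever these values satisfy*
$$|\xi_j-d_j|<\delta,\qquad d_k\in\operatorname{int}\Omega_k.\tag{9}$$
*This holds for all $L$-bounded utilities, provided that $M$, and then $V$, are large enough in terms of the network, $L$ and $\beta_1$. The load vector does not depend on $L$.*

*Proof.* Let $h$ be the shift factors of the line in Lemma 2 for which $h_j/h_k=g$. Take an injection $\pi^0$ from Lemma 2(1) whose flow $h^T\pi^0$ has the sign of $\beta_2/h_k$. Set $w=-\pi^0-\xi_1\mathbf 1_1-\xi_2\mathbf 1_2$.

With the powers (8), let $s_0=\sum_i(d_i-\xi_i)$, and let $s_n=0$ for $n\neq0$. The injection is
$$\pi=\pi^0+\sum_{i=1,2}(d_i-\xi_i)(\mathbf 1_0-\mathbf 1_i).$$
By (8), $h^T\pi=h^T\pi^0$. If $\delta$ is small, all other lines remain within their limits and $|s_0|\le1$. This point is therefore feasible.

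Define the prices $\lambda=\lambda_0\mathbf 1-\mu h$ by
$$\lambda_0=\beta_1s_0+\beta_2,\qquad\lambda_k=\frac{\partial v_k}{\partial d}(d_k,x_k),\qquad\mu=\frac{\lambda_0-\lambda_k}{h_k}.$$
The supplier at bus 0 and battery $k$ are optimal at these prices. If $M>\beta_1+L$, then $\mu$ has the sign of $\beta_2/h_k$. Hence $\pi$ maximizes $-\lambda^T\pi=\mu h^T\pi$ over $\mathcal P$.

Moreover, $\lambda_j=(1-g)\lambda_0+g\lambda_k$ and $g\ne1$. For large $M$,
$$\sigma\lambda_j\le-|g-1|(M-\beta_1)+|g|L<-L,$$
so battery $j$ demands the endpoint in (8). Finally, choose $V$ above a uniform bound on all $|\lambda_n|$. Zero emergency supply is then optimal, and Lemma 1 applies. ∎

We call a period of this kind a *move that drives $j$*, upward or downward according to $\sigma$. From now on, $M$ and $V$ are as in Lemma 3. Nothing else in the construction depends on $L$.

In Lemma 4 and Theorem 3 we always take $\xi_j=\sigma P_j$. An upward move then gives
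$$d_j=P_j-o,\qquad d_k=\xi_k+go,\qquad o=(a_jx_j-R_j)_+ .\tag{10}$$
Thus the *overflow* $o$ of battery $j$ reaches battery $k$ multiplied by $g$.

**Lemma 4.** *Let $a_1=a_2=1$. Let $J\subset(-R_j,R_j)$ be a compact interval, and let $\psi:J\to(-R_k,R_k)$ be piecewise affine with slopes in $\mathcal G_j$. There is a finite sequence of moves that satisfies (9) and maps $(x_j,x_k)=(y,0)$ to $(0,\psi(y))$, for every $y\in J$.*

*Proof.* We first describe a *shift*. Suppose $|x_j|<R_j$. Drive $j$ up and then down, using the same small $\xi_k$ in both moves. Battery $j$ stays strictly inside its energy limits and returns to its state, while $x_k$ changes by $2\xi_k$. By repeating this pair, we can add any constant to $x_k$, provided that the final value lies in $(-E_k,E_k)$. The same holds with the batteries exchanged.

Extend $\psi$ affinely to a point $y_0$ slightly to the left of $J$, preserving the hypotheses. Choose $y_0<y_1<\dots<y_N=\max J$ so that $\psi$ has a constant slope $g_l$ on each $[y_{l-1},y_l]$. Take the mesh smaller than $\delta$, than $P_j$, and than $P_k/\max_l|g_l|$.

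First shift $x_k$ to $\psi(y_N)$. We now maintain, as $l$ decreases from $N$ to 0, the relations
$$x_j=\min(y,y_l)+\text{const},\qquad x_k=\psi(\max(y,y_l)).\tag{11}$$
Suppose (11) holds for some $l\ge1$. Since $|x_k|<R_k$, we can shift $x_j$ to
$$R_j+\min(y,y_l)-y_{l-1}\in(-R_j,E_j).$$
Then perform a *spill*: drive $j$ upward, with gain $g_l$ and $\xi_k=-g_l(y_l-y_{l-1})$. Its overflow is $o=(\min(y,y_l)-y_{l-1})_+$. By (10), the new state is
$$x_j=E_j-y_{l-1}+\min(y,y_{l-1}),\qquad x_k=\psi(\max(y,y_{l-1})).$$
The mesh bounds give $o<\delta$ and $|d_k|<P_k$, so (9) holds. This proves (11) for $l-1$.

The last spill has $o>0$ for all $y\in J$, because $y>y_0$. It leaves $(x_j,x_k)=(E_j,\psi(y))$. Finally, shift $x_j$ to 0. ∎

We call this sequence of moves a *transfer*. Transferring the state in one direction and then back produces amplification, and the two signs of the gain produce folding.

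**Theorem 3.** *Consider the two-battery market above on any meshed network. Let $I=[-\eta,\eta]$, where $0<\eta<\min(R_1,R_2/|g_-|)$. Let $\varphi:I\to I$ be continuous, and let $\varepsilon>0$.*

*There are a number $a_*\in(0,1)$, a period $T$, and $T$-periodic loads and base prices $\beta_2(t)=\pm M$ with the following property. For all $a_1,a_2\in[a_*,1]$, there exist a number $\zeta$, an open set $U\supset I\times\{\zeta\}$, and a piecewise affine map $F:I\to I$ such that*
$$\Phi_T(U)\subset I\times\{\zeta\},\qquad\Phi_T(y,\zeta)=(F(y),\zeta)\quad(y\in I)$$
*for all $L$-bounded utilities. Moreover,*
$$\max_I|F-\varphi|<\varepsilon,\qquad |F'|\ge3\ \text{ on every piece}.$$
*The map $F$ does not depend on the utilities, and only $M$ and $V$ depend on $L$.*

*Proof. Step 1: round trips.* First let $a_1=a_2=1$. Suppose $\phi$ maps a compact subinterval of $I$ into $I$, and is piecewise affine with slopes in $\{1,-K\}$. Then $g_-\phi$ has slopes in $\mathcal G_1$ and values in $(-R_2,R_2)$. Transfer from battery 1 to battery 2 with $\psi=g_-\phi$, and transfer back with $\psi(z)=z/g_-$. This round trip maps $(y,0)$ to $(\phi(y),0)$.

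*Step 2: approximation.* Choose a piecewise affine map $I\to\operatorname{int}I$ within $\varepsilon/2$ of $\varphi$. Choose an even $n$ such that $K^n$ exceeds both 3 and the Lipschitz constant of this map. On each interval of a fine partition, replace the graph by a segment of slope $K^n$ followed by one of slope $-K^{n+1}$, keeping the endpoint values. For a sufficiently fine partition, the result is a map $F_1:I\to\operatorname{int}I$ with $\max|F_1-\varphi|<\varepsilon$.

The map $K^{-n}F_1$ has slopes in $\{1,-K\}$. Perform one round trip with this map, followed by $n$ round trips with $y\mapsto-Ky$ on $K^{-1}I$. The composition sends $(y,0)$ to $(F_1(y),0)$. Let $T$ be the total number of moves, and repeat them periodically.

*Step 3: dissipation.* The moves are continuous functions of the state and of $(a_1,a_2)$. For $a_1=a_2=1$, the following strict conditions hold on the trajectories from the compact set $I\times\{0\}$:

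- every move satisfies (9);
- the driven battery meets no energy limit during a shift;
- the last spill of each transfer has positive overflow;
- the final value of $x_1$ lies in $\operatorname{int}I$.

They therefore persist on an open rectangle $U\supset I\times\{0\}$ when $a_1,a_2$ are close to 1.

After the final spill, $x_2=E_2$. Battery 2 subsequently receives fixed powers, so it ends at a value $\zeta$ that does not depend on the initial state. As $(a_1,a_2)\to(1,1)$, we have $\zeta\to0$, and the first component $F$ of $\Phi_T(\cdot,\zeta)$ tends uniformly to $F_1$. The map $F$ is piecewise affine by (8), and is independent of the utilities by Lemma 3. Only the slope bound remains.

*Step 4: expansion.* For all but finitely many $y$, each overflow is either positive near $y$ or zero near $y$. Follow the derivative $\dot x$ of the state with respect to $y$, starting from $(1,0)$. A move without overflow multiplies $\dot x_i$ by $a_i$. A spill with positive overflow acts by
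$$(\dot x_j,\dot x_k)\mapsto(0,\ a_k\dot x_k+ga_j\dot x_j).$$
Hence exactly one component of $\dot x$ is nonzero at any time. It passes to the other battery exactly once in each transfer, at the first spill with positive overflow.

The product of the two gains has modulus at least 1 in the first round trip, and modulus $K$ in each of the others. Therefore $|F'|\ge a_*^TK^n$, which is at least 3 if $a_*$ is close to 1. ∎

**Corollary 1.** *The market in Theorem 3 is unstable and depends sensitively on initial states in $I\times\{\zeta\}$. For all but countably many $y\in I$, we have $|(F^n)'(y)|\ge3^n$ for every $n$. The map $F$ has an absolutely continuous invariant probability measure.*

*Proof.* Let $\tau$ be the length of the shortest affine piece of $F$. An interval shorter than $\tau$ is covered by at most two pieces, so its image is at least $3/2$ times as long. Every nondegenerate subinterval therefore has infinitely many iterates of length at least $\tau$. This proves the first assertion.

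The second follows from the chain rule, since $F$ is finite-to-one. The third is the Lasota–Yorke theorem [19], which provides such a measure for every piecewise $C^2$ interval map with $\inf|F'|>1$. ∎

**Corollary 2 (Dichotomy).** *For a network as in Section II, the following statements are equivalent.*

1. *The network is radial.*
2. *Every finite population of DERs with $a_i<1$, placed anywhere on the network, can be assigned utilities with bounded marginal values that make the market stable in every scenario.*

*Proof.* On a radial network, use (2) with $|a_i+2r_i/q_i|<1$ and apply Theorem 1. On a meshed network, take the batteries of Theorem 3 with $a_1=a_2=a_*$, a value that does not depend on $L$. Whatever utilities are assigned, they are $L$-bounded for some $L$, and Corollary 1 applies. ∎

**Remark 2.** Lemma 3 uses only the bound on the current marginal utilities. Theorem 3 therefore also covers bids that depend on past prices, forecasts or random choices, as long as they remain $L$-bounded. Negative prices play no essential role. Adding one constant to all marginal utilities and marginal costs leaves the dispatch unchanged.

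A battery could also offer less than its feasible interval, for example by tapering its charging power as it fills. This does not restore stability.

**Proposition 1.** *In the two-battery market, replace $\Omega_i$ by a subinterval $[\underline b_i,\bar b_i]$ whose endpoints are fixed continuous functions of $(x_i,a_i)$. Suppose that, when $a_i=1$, we have $\bar b_i>0$ for $x_i<E_i$ and $\underline b_i<0$ for $x_i>-E_i$. Then there is a periodic scenario in which the market is unstable for all $L$-bounded utilities and all $a_1,a_2$ sufficiently close to 1.*

*Proof.* Lemma 3 holds for the offered intervals, with the same proof. First let $a_1=a_2=1$, and put $W_j(x)=x+\bar b_j(x)$. The iterates $W_j^t$ increase pointwise to $E_j$. By Dini's theorem they converge uniformly, and are therefore equicontinuous.

For each battery $k$, choose a nominal path $\hat x_k(t)$ that descends from $E_k$ to 0 in finitely many equal steps and then stays at 0. If the steps are small, each nominal power is interior to the offered interval. The margin is uniform, because only finitely many state and power pairs occur.

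*Phase $j$* consists of $N$ moves that drive $j$ upward with a fixed gain $g$, using
$$\xi_j=\bar b_j(W_j^t(0)),\qquad\xi_k=\hat x_k(t+1)-\hat x_k(t).$$
Starting from $(x_j,x_k)=(y,E_k-z)$, formula (8) gives
$$x_j(t)=W_j^t(y),\qquad x_k(t)=\hat x_k(t)-z+g\big(y-W_j^t(y)+W_j^t(0)\big).$$
By equicontinuity, there is $\rho>0$, independent of $N$, such that (9) holds throughout whenever $|y|\le\rho$ and $0\le z\le\rho$.

Let one cycle consist of phase 1 with gain $g_+$, followed by phase 2 with gain $1/g_-$. Put
$$\eta=\rho/(2g_+),\qquad Q=[-\eta,\eta]\times[E_2-\epsilon,E_2].$$
Given a small $\epsilon$, take $N$ so large that both nominal descents are complete and $E_j-W_j^N<\epsilon$ for $j=1,2$. The cycle maps $(y,x_2)\in Q$ to a point whose second coordinate lies in $(E_2-\epsilon,E_2]$. Its first coordinate is $-Ky+O(\epsilon)$, where the implied constant depends only on $g_\pm$.

For small $\epsilon$, the left and right sides of $Q$ thus land strictly to the right and strictly to the left of $Q$, respectively. These conclusions persist for $a_1,a_2$ close to 1. The image of every path in $Q$ that joins these sides then contains another such path. By induction, the image of $\mathcal X$ after any number of cycles has diameter at least $2\eta$. ∎

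## IV. Numerical Examples

The following examples are evaluated exactly.

### A. Radial Networks

The 100-DER example in [1] has $a_i\in[0.9,0.95]$ and $r_i=-2a_i$. The condition $|a_i+2r_i/q_i|<1$ becomes $q_i>4a_i/(1+a_i)$. Choosing $q_i=2$ gives $\gamma\le0.95$, for any number of these DERs, on any radial network and in any scenario.

The choice $q_i=1.5$ converges in the simulation of [1], but gives $|a_i+2r_i/q_i|\ge1.5$. By Theorem 2, any one of those DERs can destabilize a market with two other suitably chosen participants.

### B. Meshed Networks

Consider a triangle with equal reactances and line limits 10, and let $\beta_1=0$. The batteries at buses 1 and 2 have $a_i=1$, $\mathcal X_i=[0,10]$ and $\mathcal D_i=[-6,4]$. Their marginal utilities may be any values in $[25,35]$. With $p_i=w_i+d_i$, the flows are
$$f_{01}=\frac{2p_1+p_2}3,\qquad f_{02}=\frac{p_1+2p_2}3,\qquad f_{12}=\frac{p_2-p_1}3 .$$

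Start from $x=(5+y,10)$ with $y\in[0,2]$. Put $u=(y-1)_+$, $z=(1-y)_+$, and
$$F=F(y)=2-2u-z=\min(1+y,\ 4-2y).$$
Table I describes a scenario of period three.

**Table I. One cycle of the three-bus market**

| Period | $\beta_2$ | $(w_1,w_2)$ | $(d_1,d_2)$ | $(f_{01},f_{02},f_{12})$ | Next state |
|---|---|---|---|---|---|
| 1 | 50 | $(-18,1)$ | $(4-u,\ 2u-3)$ | $(-10,\ u-6,\ u+4)$ | $(10-z,\ 7+2u)$ |
| 2 | 20 | $(-15,15)$ | $(z,\ z)$ | $(z-5,\ z+5,\ 10)$ | $(10,\ 9-F)$ |
| 3 | 20 | $(18,-18)$ | $(F-5,\ F+1)$ | $(F+3,\ F-7,\ -10)$ | $(5+F,\ 10)$ |

In periods 1 and 2, battery 2 is unsaturated and sets $\lambda_2\in[25,35]$. The other price is $\lambda_1=2\lambda_2-50$ and $\lambda_1=40-\lambda_2$, respectively. In period 3, battery 1 sets $\lambda_1$, and $\lambda_2=40-\lambda_1$. In each case the other battery sees a price of at most 20, and charges as much as it can. The congested line is loaded in the direction that maximizes $-\lambda^T\pi$, so Lemma 1 verifies the table.

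The return map $F$ has the period-three orbit $0\to1\to2\to0$. It therefore has periodic orbits of every period [20]. It also satisfies $|(F^2)'|\ge2$ wherever this derivative is given by the chain rule.

For instance, the quadratic bids with $q_i=0.5$, $r_i=-0.1$ and $c_i=30$ have marginal utilities in $[27,33]$. The price at bus 1 in period 3 is then $31.5-F(y)/2$, so the price itself is chaotic. These bids have $a_i+2r_i/q_i=0.6$. If any one line is removed, Theorem 1 shows that the $\ell_1$ distance between two trajectories can never increase.

## V. Conclusions and Future Work

We determined when bid design can guarantee the stability of a time-varying market that is cleared one period at a time on a lossless DC network. On radial networks, strictly dissipative DERs need only satisfy a local slope condition. For quadratic utilities, its threshold $|a_i+2r_i/q_i|=1$ is sharp. On every meshed network, a periodic scenario can make two nearly lossless batteries chaotic, independently of their bids within a given price range.

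The meshed result is a worst-case statement. The general construction may have a long period, and it does not say how often realistic data produce the phenomenon. That question remains open, as do the effects of line losses, conversion losses and look-ahead clearing.
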